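# The Kernel Determines the Approximation Factor in Movement Penalized Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual Bayesian optimization with movement costs, the learner competes with $\alpha$ times the cost of the best offline action sequence. In the guarantee of Ramesh et al. [1], the kernel affects only the additive regret. The factor $\alpha$ comes from a worst-case algorithm for metrical task systems, and is $O(\log^2T)$ after discretizing a continuous action space for horizon $T$. We show that the optimal factor depends on the kernel. For the squared-exponential kernel on an interval, we obtain $\alpha=O((\log T)^{3/4}\log\log T)$ from noisy bandit feedback, with the regret of GP-UCB up to logarithmic factors. The exponent $3/4$ is optimal for sufficiently rich contexts, even when the objective is known. For Matérn kernels the optimal exponent is $3/2$. It is also $3/2$ for the squared-exponential kernel once the action has two coordinates.

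## 1 Introduction

Contextual Bayesian optimization (BO) uses a Gaussian Process (GP) model to choose actions from side information [2]. Ramesh et al. [1] add a charge for the distance between consecutive actions. Their motivating example is an airborne wind energy (AWE) system, which spends energy whenever it changes altitude. There the action is one-dimensional and the kernel is squared-exponential (SE).

Their guarantee has an additive regret, which improves with the smoothness of the kernel, and an approximation factor $\alpha=O(\log^2n)$ for $n$ actions, which does not. On a continuous domain, a discretization error of $T^{1-\Omega(1)}$ calls for $n=T^{\Omega(1)}$ and gives $\alpha=O(\log^2T)$. This factor covers costs that vary arbitrarily between neighboring actions, although the model excludes such costs. We therefore ask: *Does a smoother kernel also lower the approximation factor?*

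The table gives the smallest factor that permits regret $T^{1-\delta}$ on the action space $[0,1]^p$. Corollary 1 is the precise statement.

| Action kernel | $p=1$ | fixed $p\ge2$ |
|---|---|---|
| Squared-exponential | $(\log T)^{3/4+o(1)}$ | $(\log T)^{3/2+o(1)}$ |
| Matérn | $(\log T)^{3/2+o(1)}$ | $(\log T)^{3/2+o(1)}$ |

Thus no finite number of derivatives changes the exponent. Analyticity halves it, but only in dimension one.

**Related Work.** With known costs, the problem is a *metrical task system* (MTS) [3]. On $n$ points, the ratio $O(\log^2n)$ follows from mirror descent on random trees [4, 5, 6], and it is optimal for some metrics [7]. We know of no better published upper bound for grids on the line.

Several restrictions of the costs have been studied. These include convexity [8], growth conditions [9], few request types [10], and randomly perturbed requests [11]. None covers a ball in a reproducing kernel Hilbert space (RKHS). A gap between the line and the plane also occurs in multiserver convex chasing [12]. Work on *bandits and BO with movement costs* against a fixed action [13, 14] needs no approximation factor.

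Our proofs borrow several ideas. The recursion on conditional probabilities follows Coester and Lee [5]. The mixing step is a local form of fixed share [15, 16]. Lower confidence bounds and coupled sampling are used as in [1]. Our polygonal approximation uses the Pythagorean accounting of Jones [17]. The lower bound adapts the recursive race of Bubeck, Coester and Rabani [7] to thin diamonds of the kind found in [18].

**Contributions.** The main result is the exponent $3/4$. The upper bound charges the learner's movement to the complex zeros of the cost, and the lower bound realizes a sparse hard instance by polynomials. We also show that a quartic polynomial with one slack coordinate removes the gain in dimension two. The Matérn entries serve as a reference point and follow from the same constructions.

## 2 Problem Statement

Let $\mathcal X=[0,1]^p$, with Euclidean distance $|\cdot|$, and let $\mathcal E$ be a context space. The kernel is a product $k=k_{\mathcal X}\otimes k_{\mathcal E}$ of kernels bounded by $1$. The unknown cost $f$ is *admissible*, meaning that $f\ge0$ and $\|f\|_k\le B$.

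The contexts $e_1,\dots,e_T$ are arbitrary and fixed in advance. Write $f_t=f(\cdot,e_t)$, so that $0\le f_t\le B$ and $\|f_t\|_{k_{\mathcal X}}\le B$. In round $t$ the learner sees $e_t$, chooses $x_t$, and observes $f_t(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Given $x_0$, define
$$\mathrm{cost}(x_{1:T})=\sum_{t=1}^T\big(f_t(x_t)+|x_t-x_{t-1}|\big),\qquad R_T^\alpha=\mathbb E[\mathrm{cost}(x_{1:T})]-\alpha\,\mathrm{OPT},$$
where OPT is the minimum cost of any action sequence. The two terms of the cost are the *service cost* and the *movement cost*. Unlike in [1], the system is never reset.

The horizon $T$ is known and sufficiently large. Constants may depend on $p,B,\sigma$ and the kernel parameters.

### 2.1 Gaussian Process Model

We use two standard facts about kernels.

- **(K1)** For the SE kernel with lengthscale $l$, the functions $e^{-x^2/2l^2}x^i/(l^i\sqrt{i!})$, $i\ge0$, form an orthonormal basis of the RKHS [19]. In several variables, their products do.
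- **(K2)** For a Matérn kernel on a cube, or a product of two such kernels, there is an integer $q$ such that smooth functions satisfy $\|g\|_k=O(\|g\|_{C^q})$. This holds because the spectral density is bounded below by an inverse polynomial.

If $k_{\mathcal X}$ is SE, or Matérn with smoothness $\nu>1$, every $f_t$ is $G$-Lipschitz for a constant $G$.

**Maximum Information Gain.** Let $\gamma_T\in[1,T]$ be an upper bound on $\frac12\log\det(I+K_T)$ over all $T$-point kernel matrices $K_T$ [20].

**Confidence Bounds.** Let $\hat f_t$ and $\sigma_t^2$ be the posterior mean and variance after $t$ observations, with regularization parameter $1$.

**Lemma 1** ([21]; see [1, Lemma 1]). *Let $\beta_T=B+\sigma\sqrt{2\log T+2\gamma_T}$. With probability at least $1-1/T$, we have $|\hat f_t-f|\le\beta_T\sigma_t$ everywhere, for all $t\le T$.*

### 2.2 Relation to Metrical Task Systems (MTS)

For a finite metric $d$ and nonnegative costs $c_1,c_2,\dots$, the *work function* is
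$$w_0=0,\qquad w_i(\lambda)=\min_{\lambda'}\{w_{i-1}(\lambda')+c_i(\lambda')+d(\lambda',\lambda)\}.\tag{1}$$
It is $1$-Lipschitz for $d$ and satisfies $w_{i-1}\le w_i\le w_{i-1}+c_i$.

We write $\mu(g)=\int g\,d\mu$ and denote the Wasserstein-1 distance by $W_1$. By sampling from successive optimal couplings, a learner can follow distributions $\pi_t$ at expected movement cost $\sum_tW_1(\pi_{t-1},\pi_t)$.

## 3 The GP-MT Algorithm

GP-MT replaces the random tree of [1] by a *moving tree*, whose leaves travel through $\mathcal X$. Let $L=\lceil\log_2T\rceil$ and $J\in\{\sqrt L,L\}$. Set
$$r_j=2^{-j},\qquad \varepsilon_j=\frac{\sqrt J}{J+j},\qquad \Delta_j=\varepsilon_jr_j\qquad(0\le j<L).$$
Then $\sum_j\varepsilon_j^2\le2$, $\ 1/(2L)\le\varepsilon_j\le1$, and $\Delta_{j+1}\le\Delta_j/2$.

**The tree.** The tree has depth $L$, and each vertex $u$ carries a path $\Gamma_u:\mathbb R\to\mathbb R^p$. The root's path is constant at the center of $\mathcal X$.

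Let $\psi_j$ be the continuous function of period $10(L+1)r_j$ that is the identity on $[-5r_j,5r_j]$ and has slope $-1/L$ on the rest of the period. It acts on vectors coordinatewise. A vertex $u$ of depth $j$ has one child $v$ for each pair
$$a\in r_j\{0,\dots,10(L+1)-1\}^p,\qquad b\in\big(\tfrac1{2L}\mathbb Z\cap[-1,1]\big)^p.$$
The child's path is
$$\Gamma_v(\theta)=\Gamma_u(\theta)+\psi_j\big(a+b\theta-\Gamma_u(\theta)\big).\tag{2}$$
So a child follows a straight line whenever that line is close to its parent. Every internal vertex has the same number $Q=O(L^{2p})$ of children. Distinct leaves whose lowest common ancestor has depth $j$ are assigned distance $d=\Delta_j$.

**Leaf positions.** Round $t$ is viewed as the time interval $[t-1,t]$, split into $T^2$ equal *steps*. Let $\ell_t:\mathcal X\to[0,B]$ be the cost estimate for the round. In step $i$, leaf $\lambda$ has position and cost
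$$X_i(\lambda)=\mathrm{Proj}_{\mathcal X}\,\Gamma_\lambda\big(w_{i-1}(\lambda)\big),\qquad c_i(\lambda)=T^{-2}\ell_t(X_i(\lambda)),\tag{3}$$
where $w$ is given by (1). Each leaf thus uses its own work function value as a clock.

**Probabilities.** Each non-root vertex $v$ has a probability $q_v$ conditional on its parent. Let $\mu_u$ be the law of the position of the leaf reached by descending from $u$ according to $q$. Put $\bar c_u=\mu_u(\ell_t)$, and omit the subscript $u$ at the root. During a step, for $u$ of depth $j$ and each child $v$,
$$\dot q_v=\eta_j\big[\kappa(q_v+\zeta)\bar c_u-q_v\bar c_v\big],\tag{4}$$
where
$$\kappa=1-L^{-2},\qquad\zeta=\frac{1-\kappa}{\kappa Q},\qquad\eta_j=\frac{2\log(1+1/\zeta)}{\Delta_j}.$$
This polynomial differential equation preserves each probability simplex, so it has a unique global solution.

> **Algorithm 1: GP-MT**
>
> Split the rounds into episodes of length $H=\lceil\sqrt{T/\gamma_T}\rceil$. In episode $m$:
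>
> 1. Compute the posterior $\hat f^{(m)},\sigma^{(m)}$ from earlier episodes. Reset $w$ to $0$ and $q$ to uniform.
> 2. In round $t$, let $\ell_t$ be $(\hat f^{(m)}-\beta_T\sigma^{(m)})(\cdot,e_t)$, clipped to $[0,B]$.
> 3. Run (1), (3) and (4) through the round. Let $\pi_t$ be the time average of $\mu$ over the round.
> 4. Draw $x_t$, given $x_{t-1}$, from an optimal coupling of $\pi_{t-1}$ and $\pi_t$. In the first round of the episode, draw $x_t\sim\pi_t$ afresh.

### 3.1 Theoretical Guarantees

**Theorem 1.** *For every context kernel, admissible $f$ and context sequence, GP-MT satisfies*
$$R_T^\alpha=O\big(\beta_T\sqrt{T\gamma_T}\,\log^2T\big)$$
*in each of the following cases.*

*(a) $p=1$, $k_{\mathcal X}$ is SE, $J=\sqrt L$, and $\alpha=O((\log T)^{3/4}\log\log T)$.*

*(b) $p$ is fixed, $k_{\mathcal X}$ is SE or Matérn with $\nu>1$, $J=L$, and $\alpha=O((\log T)^{3/2}\log\log T)$.*

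If both kernels are SE on compact sets of fixed dimension, then $\gamma_T$ is polylogarithmic [20] and the regret is $\tilde O(\sqrt T)$. The tree has $T^{O(\log\log T)}$ leaves, and we make no claim of computational efficiency.

The proof is in Appendices A–C. Its first step shows that $\sum_j\varepsilon_j^2=O(1)$ suffices to keep the tree's optimum within a constant factor of OPT. The learner then pays about $1/\varepsilon_j$ in movement at scale $r_j$ per unit of service cost. Summing over all scales gives (b).

For an analytic cost on an interval, scale $r_j$ contributes only through complex zeros at distance about $r_j$ from the learner. By Jensen's formula, such a zero uses about $j$ units of a total budget $O(L)$. The movement is therefore about $J^{3/2}+L/\sqrt J$, which is of order $L^{3/4}$ at $J=\sqrt L$.

## 4 Lower Bounds

Call a factor $\alpha(T)$ *necessary* if the following holds for every $\delta\in(0,1)$. There is $c>0$ such that, for all large $T$, some admissible $f$ forces every learner to have $R_T^{c\alpha(T)}\ge T^{1-\delta}$ on some context sequence. The learner may be randomized and may know $f$.

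**Theorem 2.** *Let $p=1$ and let $k_{\mathcal X}$ be SE. Let $k_{\mathcal E}$ be Matérn on $[0,1]$, or SE on a unit ball of dimension at least $\sqrt{\log T}$. Then the factor $(\log T/\log\log T)^{3/4}$ is necessary.*

**Theorem 3.** *Let $\mathcal E=[0,1]$. The factor $(\log T/\log\log T)^{3/2}$ is necessary in each of the following cases.*

*(a) $p\ge2$, $k_{\mathcal X}$ is SE, and $k_{\mathcal E}$ is SE or Matérn.*

*(b) $p\ge1$ and both kernels are Matérn.*

The proofs are in Appendices D and E. Both start from an instance with ratio $\Omega(K^{3/2})$ whose requests allow at most $K+1$ points. On the interval, polynomials simulate it in $K^{O(K^2)}$ rounds. With a second coordinate or a Matérn kernel, $K^{O(K)}$ rounds suffice.

**Corollary 1.** *Let $k_{\mathcal E}$ be Matérn on $[0,1]$, and let every Matérn factor have $\nu>(p+3)/2$. Fix a sufficiently small $\delta>0$. The infimum of the factors $\alpha$ for which some learner guarantees $R_T^\alpha\le T^{1-\delta}$ is given by the table in Section 1.*

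### 4.1 Altitude Optimization in AWE Systems

With continuous altitude, a movement cost proportional to $|x-x'|$, and an SE model of the service cost, the AWE problem falls under Theorem 1(a) after rescaling. The factor improves from $O(\log^2T)$ to $(\log T)^{3/4+o(1)}$.

The synthetic experiments of [1] use two action coordinates, one context coordinate and an SE kernel. By Theorems 1(b) and 3(a), the continuous version of that model has optimal factor $(\log T)^{3/2+o(1)}$. These statements are asymptotic, and we report no experiments.

## 5 Conclusions

We determined the approximation factor for SE and Matérn action kernels up to powers of $\log\log T$, in the worst case over the context models above. The SE kernel halves the exponent on an interval and leaves it unchanged in higher dimension.

One case remains open. If $p=1$ and the context kernel is also SE in a fixed dimension, Theorem 1(a) applies but Theorem 2 does not. The optimal factor may be smaller there.

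# Supplementary Material

## A Paths in the Moving Tree

**Lemma 2.** *Every coordinate of every $\Gamma_u$ is $5$-Lipschitz. In each step, the positions of the leaves below a vertex of depth $j$ have diameter at most $D_j:=25\sqrt p\,r_j$.*

*Proof.* The paths are piecewise linear. In each coordinate, (2) shows that $\Gamma_v'$ equals $b$ or $(1+1/L)\Gamma_u'-b/L$. By induction, $1+|\Gamma_u'|\le2(1+1/L)^j<6$ at depth $j$.

If $\lambda,\lambda'$ lie below $u$, their paths are within $\sum_{i\ge j}5r_i\le10r_j$ of $\Gamma_u$ in each coordinate. Their clocks differ by at most $\Delta_j\le r_j$, since $w$ is $1$-Lipschitz. Each coordinate of their positions therefore differs by at most $25r_j$. ∎

The next lemma follows any Lipschitz path with leaves, pausing long enough to pay for every change of leaf.

**Lemma 3.** *Let $y:[0,\Sigma]\to\mathcal X$ be piecewise linear and $1$-Lipschitz. There are leaves $\lambda(s)$ and a map $\phi:[0,\Sigma]\to[0,11\Sigma]$ such that*
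$$\|\Gamma_{\lambda(s)}(\phi(s))-y(s)\|_\infty\le4/T,\tag{5}$$
$$\phi(s')-\phi(s)\ge s'-s+d(\lambda(s),\lambda(s'))\qquad(s\le s').\tag{6}$$

*Proof.* **Polygons.** Put $g_L=y$. For $j=L-1,\dots,0$, construct $g_j$ from $g_{j+1}$ as follows. The *excess* of an arc is its length minus the length of its chord. Cut the graph of $g_{j+1}$ from left to right into arcs, ending an arc as soon as its length reaches $r_j/\varepsilon_j$ or its excess reaches $\Delta_j$.

Replace each arc by its chord. Between consecutive chords insert a constant piece of duration $\Delta_j$, shifting the later pieces to the right. The resulting function $g_j$ is piecewise linear, $1$-Lipschitz and $\mathcal X$-valued.

Under either stopping condition, a chord and the piece inserted after it have total length at most $1+\varepsilon_j^2$ times the length of the arc. Hence the graph of $g_0$ has length at most $e^2\sqrt2\,\Sigma\le11\Sigma$.

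An arc of length $A$ with chord length $A'$ lies in the ellipsoid with foci at its endpoints and minor semiaxis
$$\tfrac12\sqrt{A^2-A'^2}\le\sqrt{A(A-A')/2}\le r_j/\sqrt2.$$
The chord has slope at most $1$. At equal times, the arc and the chord thus differ by at most $r_j$.

For $s\in[0,\Sigma]$ put $\theta_L=s$. Let $i_j(s)\ge0$ count the level-$j$ cuts at or before $\theta_{j+1}$. Define
$$\theta_j=\theta_{j+1}+i_j(s)\Delta_j,\qquad y_j(s)=g_j(\theta_j),\qquad\phi(s)=\theta_0.$$
Each $i_j$ is nondecreasing, $|y_j-y_{j+1}|\le r_j$, and
$$\phi(s)=s+\sum_ji_j(s)\Delta_j\le11\Sigma.\tag{7}$$

**Vertices.** A *$j$-block* is a maximal interval on which $i_0,\dots,i_j$ are constant. Starting from the root $u_0$, we choose a child $u_{j+1}(s)$ of $u_j(s)$ that is constant on $j$-blocks and satisfies
$$\|\Gamma_{u_{j+1}(s)}(\phi(s))-y_j(s)\|_\infty\le r_j.\tag{8}$$

On a $j$-block, $y_j$ is an affine function of $\phi$ with slope at most $1$, and $\phi$ stays in an interval of length $r_j/\varepsilon_j\le2Lr_j$. Round the slope to a grid value $b$, keeping the value at the midpoint. Then round the intercept to $a\in r_j\mathbb Z^p$. On the block,
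$$\|a+b\phi-y_j\|_\infty\le r_j/4+r_j/2.$$
For $j\ge1$, the previous instance of (8) gives
$$\|a+b\phi-\Gamma_{u_j}(\phi)\|_\infty\le r_j+2r_{j-1}=5r_j.$$
The bound $5r_0$ is immediate for $j=0$. Since $\psi_j$ is periodic, we may reduce $a$ modulo its period. By (2), the corresponding child equals $a+b\phi$ on the block, which proves (8).

Set $\lambda(s)=u_L(s)$. The error in (5) is at most $2r_{L-1}\le4/T$. If $d(\lambda(s),\lambda(s'))=\Delta_j$, then $s$ and $s'$ lie in different $j$-blocks. Some $i_{j'}$ with $j'\le j$ has then increased, and (7) gives (6). ∎

## B Costs within an Episode

Fix an episode $m$ in which $\ell_t\le f_t$ for all $t$. Sums over $t$ in this appendix range over that episode. Let $\mathrm{OPT}_m$ be the cost incurred there by a fixed optimal sequence $x^*_{1:T}$.

### B.1 Service Cost

**Lemma 4.** *At the end of the episode, $\min_\lambda w(\lambda)\le11\,\mathrm{OPT}_m+O(1)$.*

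*Proof.* Let $y_i=x_t^*$ for each step $i$ of round $t$, and let $y_0=y_1$. Put $\epsilon=G\sqrt p\,(5B+4)/T$, $s_0=0$, and
$$s_i=s_{i-1}+|y_i-y_{i-1}|+T^{-2}\big(f_t(y_i)+\epsilon\big).$$
Linear interpolation of the points $(s_i,y_i)$ gives a $1$-Lipschitz path with $\Sigma\le\mathrm{OPT}_m+O(1)$. Apply Lemma 3 and define
$$\Lambda_i(s)=\phi(s)-w_i(\lambda(s)).$$
By (6) and the Lipschitz property of $w_i$, we have $\Lambda_i(s')-\Lambda_i(s)\ge s'-s$ for $s\le s'$.

We prove by induction that $\Lambda_i(s_i)\ge-B/T^2$. This holds for $i=0$. The induction hypothesis gives
$$\Lambda_{i-1}(s_i)\ge-B/T^2+s_i-s_{i-1}.$$
Let $\lambda=\lambda(s_i)$. Step $i$ decreases the left side by at most $c_i(\lambda)\le B/T^2$, so we are done if it was nonnegative.

Otherwise $|w_{i-1}(\lambda)-\phi(s_i)|\le B/T^2$. Lemma 2 and (5) then give $|X_i(\lambda)-y_i|\le\epsilon/G$. Hence
$$c_i(\lambda)\le T^{-2}(f_t(y_i)+\epsilon)\le s_i-s_{i-1},$$
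which completes the induction. At the last step we obtain $\min w\le11\Sigma+B/T^2$. ∎

**Lemma 5.** $\sum_t\pi_t(\ell_t)\le22\,\mathrm{OPT}_m+O(1)$.

*Proof.* For a leaf $\lambda$ with root-to-leaf path $u_0,\dots,u_L$, let
$$\Phi(\lambda)=\sum_{j<L}\frac{\kappa^{L-1-j}}{\eta_j}\log\frac{1+\zeta}{q_{u_{j+1}}+\zeta}.$$
Term $j$ lies in $[0,\Delta_j/2]$. So $0\le\Phi\le1$, and $\Phi$ is $1$-Lipschitz for $d$.

Equation (4) gives $\eta_j^{-1}\frac{d}{d\tau}\log(q_v+\zeta)\ge\kappa\bar c_u-\bar c_v$, where $\tau$ is continuous time. Telescoping yields $\dot\Phi(\lambda)\le\bar c_\lambda-\kappa^L\bar c$.

Let $F(\lambda)=\Phi(\lambda)+\kappa^L\int\bar c\,d\tau$, integrating from the start of the episode. Then $F$ is $1$-Lipschitz and increases by at most $c_i(\lambda)$ in step $i$. Induction with (1) gives $F\le w_i+1$ after step $i$. Finally, $\kappa^L\ge1/2$ and the full integral equals $\sum_t\pi_t(\ell_t)$. Apply Lemma 4. ∎

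### B.2 Complex Zeros

For a polynomial $P$ with $P(x)\ne0$, define
$$\chi_D(x)=\min\Big\{1,\ \sum_{z:P(z)=0}\min\Big(\frac D{|x-z|},\frac{|x-z|}D\Big)\Big\},$$
counting complex zeros with multiplicity. When $\chi_D(x)$ is small, either $P$ barely decreases within distance $D$ of $x$, or all cheaper points in that range are very close to $x$. The next lemma uses both cases.

**Lemma 6.** *Let $P$ be positive on an interval $I$ of length at most $D$. For probability measures $\mu,\mu'$ on $I$,*
$$\big(\mu(P)-\mu'(P)\big)_+\,W_1(\mu,\mu')\le24D\,\mu(P\chi_D).$$

*Proof.* Put $a=\mu(P)$, $a'=\mu'(P)$ and $W=W_1(\mu,\mu')\le D$. Assume $a>a'$, and let $A=\{x\in I:P(x)\ge(a+a')/2\}$. Outside $A$ we have $P-a'<(a-a')/2$, so
$$a-a'\le2\mu\big((P-a')1_A\big).$$
It suffices to prove, for $x\in A$ and $\chi=\chi_D(x)$, that
$$(P(x)-a')W\le12D\chi P(x).\tag{9}$$
This is immediate if $\chi>1/2$. Assume $\chi\le1/2$.

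Call a zero *far* if $|x-z|>D$, and *near* otherwise. For $y\in I$,
$$\frac{P(y)}{P(x)}=\prod_z\frac{|y-z|}{|x-z|}.$$
The far zeros contribute at least $\prod(1-D/|x-z|)\ge1-\chi$. If there is no near zero, then $a'\ge(1-\chi)P(x)$ and (9) follows.

Suppose there is a near zero. All near zeros lie within $\rho=\chi D$ of $x$. When $|y-x|\ge2\rho$, each contributes at least $|y-x|/(2\rho)\ge1$. Consequently, for every $y\in I$,
$$|y-x|\le2\rho+4\rho P(y)/P(x).$$
Transporting both measures to $x$ gives $W\le4\rho+4\rho(a+a')/P(x)\le12\rho$. This proves (9). ∎

**Lemma 7.** *In case (a) of Theorem 1, each $f_t$ admits a polynomial $P$ such that, on $[0,1]$,*
$$f_t+\frac1T\le P\le f_t+\frac3T,\qquad\sum_{j<L}\frac{\chi_{D_j}}{\varepsilon_j}=O(L^{3/4}).$$

*Proof.* By (K1) and Cauchy–Schwarz, $f_t$ extends to an entire function with $|f_t(z)|\le Be^{|z|^2/l^2}$. Cauchy's estimate on $|z|=4$ shows that a Taylor polynomial of degree $O(L)$ approximates it within $1/T$ on $|z|\le2$. Add $2/T$ to obtain $P$.

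Fix $x\in[0,1]$. On the unit disk around $x$ we have $|P|=O(1)$, while $P(x)\ge1/T$. Jensen's formula gives
$$\sum_z\log^+\frac1{|x-z|}=O(L).$$
Put $j_z=\log_2(25/|x-z|)$. The zero $z$ contributes $2^{-|j-j_z|}$ to the sum defining $\chi_{D_j}(x)$. Since there are $O(L)$ zeros,
$$\sum_jj\chi_{D_j}(x)\le\sum_z\sum_{j\ge0}j2^{-|j-j_z|}=\sum_zO\big(1+(j_z)_+\big)=O(L).$$
For $j\le J$, use $\chi_{D_j}\le1$ and $1/\varepsilon_j\le2\sqrt J$. For $j>J$, use $1/\varepsilon_j\le2j/\sqrt J$. The required sum is $O(J^{3/2}+L/\sqrt J)=O(L^{3/4})$. ∎

### B.3 Movement Cost

Let $\alpha_0=L^{3/4}\log L$ in case (a), and $\alpha_0=L^{3/2}\log L$ in case (b).

**Lemma 8.** *Summing over consecutive rounds of the episode,*
$$\sum_tW_1(\pi_{t-1},\pi_t)\le O(\alpha_0)\sum_t\pi_t(\ell_t)+O(L^2)\Big(1+\sum_t\pi_t(f_t-\ell_t)\Big).$$

*Proof.* Each $\pi_t$ is a time average over a unit interval. By convexity of $W_1$, the left side is at most the $W_1$-length of the curve $\tau\mapsto\mu$. This curve moves continuously during steps and jumps between them. We will use
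$$\eta_jD_j=O(\log L)/\varepsilon_j,\qquad\sum_j\eta_jD_j=O(L^2J^{-1/2}\log L)=O(L^2).\tag{10}$$

Let $z_u$ be the probability of reaching $u$ from the root. At every depth, $\sum_uz_u\mu_u=\mu$. During a step,
$$\dot\mu=\sum_uz_u\sum_{v\text{ child of }u}\dot q_v\,\mu_v.\tag{11}$$

**Jumps.** By (4), $\sum_v|\dot q_v|\le2\eta_j\bar c_u$. Hence
$$|\dot{\bar c}|\le2B\bar c\sum_j\eta_j=O(TL\log L)\,\bar c.$$
So $\bar c$ changes by at most a factor $2$ in a step of length $T^{-2}$. After step $i$, leaf $\lambda$ moves by at most $5\sqrt p\,c_i(\lambda)$. The jump of $\mu$ is therefore at most $10\sqrt p\int_{\text{step}}\bar c\,d\tau$.

**Continuous motion.** Let $\bar\mu_u$ be the unweighted average of $\mu_v$ over the children of $u$. Equation (4) can be written as
$$\dot q_v=\eta_jq_v(\bar c_u-\bar c_v)+\eta_jL^{-2}\bar c_u(1/Q-q_v).$$
Therefore
$$\sum_v\dot q_v\mu_v=\eta_j\sum_{v,v'}q_vq_{v'}(\bar c_v-\bar c_{v'})_+(\mu_{v'}-\mu_v)+\eta_jL^{-2}\bar c_u(\bar\mu_u-\mu_u).\tag{12}$$
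By Kantorovich–Rubinstein duality, $W_1$ is induced by a norm on signed measures of mass zero. By Lemma 2, (12) has norm at most $2\eta_jD_j\bar c_u$. In case (b), (10) and (11) now bound the speed by $O(\alpha_0)\bar c$.

In case (a), take $P$ from Lemma 7. Since $P\ge\ell_t$,
$$(\bar c_v-\bar c_{v'})_+\le\big(\mu_v(P)-\mu_{v'}(P)\big)_++\mu_{v'}(P-\ell_t).$$
Apply Lemma 6 to each pair in (12), and sum using (11). The speed is at most
$$\sum_j\eta_jD_j\Big[24\mu(P\chi_{D_j})+\mu(P-\ell_t)+L^{-2}\bar c\Big].$$
By Lemma 7 and (10), this is $O(\alpha_0)\bar c+O(L^2)\mu(P-\ell_t)$. Integrate over the episode, using $P\le f_t+3/T$. ∎

Only the true cost had to be analytic in this argument. The confidence bound $\ell_t$ need not be.

## C Proof of Theorem 1

### C.1 Bounding the Learning Error

Let $V_m$ be the sum of $\sigma^{(m)}(x_t,e_t)^2$ over episode $m$. It is the trace of the posterior covariance matrix $\Sigma_m$ of that episode's points, given the earlier episodes. Taking successive Schur complements gives the standard bound
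$$\sum_m\log(1+V_m)\le\sum_m\log\det(I+\Sigma_m)=\log\det(I+K_T)\le2\gamma_T.$$
Thus at most $3\gamma_T$ episodes have $V_m>1$, and the remaining $V_m$ sum to at most $4\gamma_T$. Using $\sigma^{(m)}\le1$ for the former and Cauchy–Schwarz for the latter,
$$\sum_m\sum_{t\in m}\sigma^{(m)}(x_t,e_t)\le3H\gamma_T+2\sqrt{T\gamma_T}=O(\sqrt{T\gamma_T}).\tag{13}$$

### C.2 Bounding the Regret

Condition on the history before episode $m$. The contexts are fixed and the posterior is frozen, so all $\pi_t$ in the episode are deterministic. Hence $x_t\sim\pi_t$, and the expected movement within the episode is the sum in Lemma 8. Entering the episode costs at most $\sqrt p$.

If the frozen confidence bounds are valid, then $0\le f_t-\ell_t\le2\beta_T\sigma^{(m)}(\cdot,e_t)$. By Lemmas 5 and 8, the conditional expected cost of the episode is at most
$$O(\alpha_0)\,\mathrm{OPT}_m+O(L^2)\Big(1+\beta_T\,\mathbb E\sum_{t\in m}\sigma^{(m)}(x_t,e_t)\Big).$$
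The bounds are invalid with probability at most $1/T$, and the episode then costs $O(H)$. These events contribute $O(1)$ in total.

There are $O(\sqrt{T\gamma_T})$ episodes, and $\sum_m\mathrm{OPT}_m=\mathrm{OPT}$. Summing and applying (13) proves the theorem with $\alpha=O(\alpha_0)$. ∎

## D A Sparse Hard Instance

A *request* is a pair $(S,z)$ with $S\subset\mathbb R$ finite and $z\in S$. The player must move to a point of $S$. It pays the distance moved, plus a fee of $1$ if it chooses $z$.

### D.1 Construction

Let $K$ be a large even square. Set $b=K^{-1/2}$ and $M=K^4$, and define
$$C_0=1,\qquad C_j=C_{j-1}\Big(1+\frac b{128(1+\sqrt{bC_{j-1}})}\Big).$$
Each level increases $\sqrt{C_j}$ by at most $1/256$, so $C_j\le K^2/4$ for $j\le K$. While $C_j\le1/b$, it grows by a factor of at least $1+b/256$, so it exceeds $1/b$ within $K/2$ levels. After that, $\sqrt{C_j}$ increases by at least $\sqrt b/768$ per level. Thus
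$$C_K=\Omega(bK^2)=\Omega(K^{3/2}).$$

For $a,v\in b\mathbb Z$ we define a random request sequence $\mathcal G_j(a,v)$. The sequence $\mathcal G_0(a,v)$ is the single request $(\{a\},a)$. If $|v|>1$, set $\mathcal G_j(a,v)=\mathcal G_j(a,0)$.

For $j\ge1$ and $|v|\le1$, write $\tau=M^{j-1}$ and $C=C_{j-1}$. Put
$$n=\big\lceil\sqrt{C/b}\big\rceil,\qquad h=\Big\lfloor\frac{bM}{8(n+C)}\Big\rfloor.$$
Then $h\ge8$ and $n^2h\le M/2$. There are two *branches*, with waypoints
$$a_i^\pm=a+\tau\Big(iv\pm\big(K^2+b\min\{i,M-i\}\big)\Big),\qquad0\le i\le M.$$

Each branch has a counter, initially $0$. To *advance* a branch with counter $i$, present an independent copy of
$$\mathcal G_{j-1}\big(a_i^\pm,\ (a_{i+1}^\pm-a_i^\pm)/\tau\big)$$
and then increment the counter. In Stages 1 and 2 below, the current waypoint of the other branch is added to every request set.

1. **Opening.** In each of $M/4$ turns, advance $+$ and then $-$.
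2. **Race.** In each turn, a fair coin selects a branch, which advances $h$ times. Stop when one branch leads by $n$ turns, or after $n^2$ turns.
3. **Closing.** Keep only the branch with the smaller counter, choosing $+$ in a tie. Advance it until its counter is $M$.

By induction, $\mathcal G_j(a,v)$ has at most $(2M)^j$ requests, each with at most $j+1$ points. All points lie in $b\mathbb Z$, within $3M^j$ of $a$.

A branch's points in the current and preceding request lie within $5\tau$ of its current waypoint. In Stage 1 the counters differ by at most $1$. In Stage 2 they lie in $[M/4,3M/4]$ and differ by at most $nh$. So a change of branch costs at least
$$\begin{aligned}
\tau(2K^2-11)&\ge\tau(K^2+C)&&\text{in Stage 1},\\
\tau(2K^2-10+bM/2-nh)&\ge\tau(K^2+hC)&&\text{in Stage 2}.
\end{aligned}\tag{14}$$
In particular, the added waypoint never carries the fee.

### D.2 Offline and Online Costs

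**Lemma 9.** *For $j\le K$, every realization of $\mathcal G_j(a,v)$ can be served along a path from $a$ to $a+vM^j$ at cost at most $9M^j(1+v^2)$.*

*Proof.* We prove the bound with $A_j=3(1+b^2)^j-1\le9$ in place of $9$. At level $0$, the cost is $1+|v|\le2(1+v^2)$.

For $|v|\le1$, follow the surviving branch, waiting at its waypoint while the other branch advances. Half of its copies have parameter $v+b$ and half have $v-b$. Since $2K^2\le b^2M$, the cost is at most
$$2K^2\tau+A_{j-1}M\tau(1+v^2+b^2)\le A_jM^j(1+v^2).$$
For $|v|>1$, use the path for $v=0$ and then move by $|v|M^j\le A_jv^2M^j$. ∎

**Lemma 10.** *Let $j\le K$. Give an online player its first move for free, and allow it to quit at any request for the price $K^2M^j$. Its expected cost on $\mathcal G_j(a,v)$ is still at least $C_jM^j$.*

*Proof.* The case $j=0$ is clear. For the induction step, assume $|v|\le1$.

In each turn of Stages 1 and 2, except the very first turn, call the player *liable* for the copies on the branch it last occupied before that turn. If it quit without occupying a branch, use $+$. In Stage 3 it is liable for every copy. Changes of branch are counted only in Stages 1 and 2.

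Charge each liable copy as follows.

- If the player has already quit, or has changed branch earlier in this turn, charge $C\tau$.
- Otherwise, charge its cost inside the copy before any quit or change of branch, excluding the first move. Add $K^2\tau$ if it quits or changes branch during the copy.

Liability is determined before the copy is drawn. By the induction hypothesis, each charge has conditional expectation at least $C\tau$.

The charges sum to at most the player's cost. Indeed, by (14), a change of branch pays for the added $K^2\tau$ and all remaining charges in its turn. Quitting pays for these and all later charges, because $K^2M\tau\ge K^2\tau+2MC\tau$.

Let the race last $N$ turns and end with signed lead $Z$. The expected number of liable copies is
$$\Big(\frac M4-1\Big)+\frac h2\mathbb EN+\Big(\frac{3M}4-\frac h2\mathbb E(N-|Z|)\Big)=M-1+\frac h2\mathbb E|Z|.$$
We have $\mathbb E|Z|\ge n\Pr(N<n^2)$. Optional stopping also gives
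$$\mathbb E|Z|\ge\mathbb EZ^2/n=\mathbb EN/n\ge n\Pr(N=n^2).$$
Hence $\mathbb E|Z|\ge n/2$, and the expected number of liable copies is at least
$$M+\frac{hn}8\ge M\Big(1+\frac{bn}{128(n+C)}\Big)\ge M\,\frac{C_j}{C}.$$
Multiplying by $C\tau$ completes the induction. ∎

## E Proofs of Theorems 2 and 3 and Corollary 1

### E.1 From Requests to Contexts

Let $\varphi=1/(6M^K)$ and $\rho=2^{-K}\varphi$. Map $\mathcal G_K(0,0)$ into $[0,1]$ by $x\mapsto1/2+\varphi x$, and scale the fee to $\varphi$. The instance now has at most $1/(6\rho)$ requests, on a grid of spacing $b\varphi$. Its offline cost is $O(1)$ and its expected online cost is $\Omega(K^{3/2})$.

**Simulation.** A function $c:[0,1]\to\mathbb R_+$ *simulates* $(S,z)$ if

- $c(x)\ge1/2$ when $\mathrm{dist}(x,S)\ge\rho$, and $c(x)\ge\varphi/2$ when $|x-z|<\rho$;
- $c=O(\rho)$ on $S\setminus\{z\}$, and $c(z)=O(\varphi)$.

Replace each request by a simulating service cost. The offline cost remains $O(1)$. If $\hat x$ is a nearest point of $S$ to $x$, then
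$$2|x-\hat x|+\varphi1_{\{\hat x=z\}}\le6c(x)+2\rho.$$
Rounding to $\hat x$ turns a player for the functions into a player for the requests, with at most six times the cost plus $1/3$. So the expected online cost remains $\Omega(K^{3/2})$.

**Repetition.** Write $x^{(i)}$ for coordinate $i$ of $x$. Suppose a context $e$ is repeated $N$ times, and $Nf(x,e)\ge c_0\,c(x^{(1)})$ for a constant $c_0>0$. Among the learner's $N$ positions, keep one that minimizes $c$. The learner paid at least $c_0$ times this value, and discarding positions does not increase movement.

A player who receives $c$ can simulate these rounds, including their noise, before answering. Online lower bounds therefore transfer up to a constant factor.

**Concatenation.** Suppose an admissible $f$ has a random block of at most $T_0\le T^{\delta/2}$ contexts, with offline cost $O(1)$ and expected online cost $\Omega(K^{3/2})$. Present independent blocks until round $T$. Complete the last block with the learner stationary, which adds at most $BT_0$ to its cost.

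Let $\alpha$ be a small constant times $K^{3/2}$. Conditional on the past, each block's expected online cost exceeds $\alpha$ times its offline bound by at least $1$. Whether a block starts is determined by the earlier blocks, and at least $T/T_0$ blocks start. The expected regret is thus at least
$$T/T_0-BT_0\ge T^{1-\delta}.$$
Some fixed context sequence attains this bound. It remains to construct the blocks.

### E.2 Proof of Theorem 2

For a request $(S,z)$, put
$$U(x)=\prod_{y\in S\setminus\{z\}}(x-y),\qquad c(x)=U(x)^2\Big(\frac\varphi{U(z)^2}+\frac{(x-z)^2}{\rho^{2K+2}}\Big).$$
This polynomial vanishes on $S\setminus\{z\}$, equals $\varphi$ at $z$, and is at least $1$ when $\mathrm{dist}(x,S)\ge\rho$. If $|x-z|<\rho$, then
$$U(x)^2/U(z)^2\ge(1-2^{-K}/b)^{2K}\ge1/2.$$
So $c$ simulates the request. It has degree $O(K)$ and coefficients of size $K^{O(K^2)}$. There are $W=K^{O(K^2)}$ possible requests, with polynomials $c_1,\dots,c_W$.

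For Matérn contexts, fix a smooth $\psi\ge0$ supported in $(-1,1)$ with $\psi(0)=1$. Set
$$f(x,e)=\frac1N\,e^{-x^2/2l^2}\sum_{i=1}^Wc_i(x)\,\psi(We-i).$$
By (K1) and (K2), $f$ is admissible for an integer $N=K^{O(K^2)}$. Present $c_i$ by repeating the context $i/W$ for $N$ rounds. The Gaussian factor lies between a positive constant and $1$, so both cost bounds transfer.

For SE contexts, observe that each $c_i$ is a sum of two squares of polynomials of degree at most $K+1$. Using $2K+4$ context coordinates, define $f$ as $1/N$ times the Gaussian factor of (K1) in all variables, times
$$\Big(\sum_{i=0}^{K+1}e_ix^i\Big)^2+\Big(\sum_{i=0}^{K+1}e_i'x^i\Big)^2.$$
This is admissible for an integer $N=K^{O(K)}$. As context, use the two coefficient vectors divided by an integer $N'=K^{O(K^2)}$ large enough to place them in the unit ball. Repeat it $NN'^2$ times.

In both cases $T_0=K^{O(K^2)}$. We can therefore take $K=\Theta(\sqrt{\log T/\log\log T})$, which also gives $2K+4\le\sqrt{\log T}$ for large $T$. ∎

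### E.3 Proof of Theorem 3

**Bumps.** Let $\omega=\rho^2$ and
$$g_a(x)=\frac1{1+(x-a)^2/\omega^2}.$$
For a request $(S,z)$, form a list $a_1,\dots,a_n$ from the grid $\omega\mathbb Z\cap[0,1]$. Include each $a$ with $|a-z|<\rho/2$ once. Include each $a$ with $\mathrm{dist}(a,S)\ge\rho/2$ exactly $1/\varphi$ times.

Then $c=\varphi\sum_ig_{a_i}$ simulates $(S,z)$. The lower bounds follow from the grid point $a$ nearest to $x$, which has $g_a(x)\ge1/2$. For the upper bounds, the sum of $g_a(y)$ over the grid is $O(1)$, and the terms with $|a-y|\ge\rho/2$ contribute $O(\omega/\rho)=O(\rho)$.

Put $N_1=2/\omega^2$ and $\epsilon=\varphi/N_1$. Replace $c$ by $N_1$ cycles through the costs $\epsilon g_{a_1},\dots,\epsilon g_{a_n}$. The offline cost does not increase.

Each $g_a$ is $1/\omega$-Lipschitz and $n\varphi\le2/\omega$. The Lipschitz constants in one cycle therefore sum to at most $1$. A player visiting $x_1,\dots,x_n$ in a cycle satisfies
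$$\frac{c(x_1)}{N_1}\le\sum_i\epsilon g_{a_i}(x_i)+\max_i|x_i-x_1|.$$
Keeping only the best of the $N_1$ first positions gives a player for $c$ with at most twice the cost. Hence the sequence of bumps still has expected online cost $\Omega(K^{3/2})$. Its length is at most an integer $N_2=K^{O(K)}$.

**Case (b).** Set
$$f(x,e)=\frac{\epsilon}{N_3}\,g_e(x^{(1)}).$$
The derivatives of $g_e(x^{(1)})$ of order $q$ are $O(\omega^{-q})$. By (K2), $f$ is admissible for an integer $N_3=K^{O(K)}$. Present $\epsilon g_a$ by repeating the context $a$ for $N_3$ rounds.

**Case (a).** Write $u=N_2(x^{(2)}-1/2)$ and $s=(x^{(1)}-e)/\omega$. Consider the quartic polynomial
$$F(x,e)=(1-us)^2+u^2.$$
Its minimum over $u$ is $1/(1+s^2)=g_e(x^{(1)})$. The minimizer is $u=s/(1+s^2)\in[-1/2,1/2]$.

Let $f$ be $\epsilon F/N_3$ times the Gaussian factor of (K1) in the SE variables. By (K1) and (K2), $f$ is admissible for an integer $N_3=K^{O(K)}$. Again repeat each context $N_3$ times.

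The online lower bound transfers because $F(x,e)\ge g_e(x^{(1)})$. The offline player uses the minimizing $u$ for each bump. Each adjustment moves $x^{(2)}$ by at most $1/N_2$, so all adjustments in a block cost at most $1$. The offline cost remains $O(1)$.

In both cases $T_0=K^{O(K)}$, and we can take $K=\Theta(\log T/\log\log T)$. ∎

### E.4 Proof of Corollary 1

The lower bounds are Theorems 2 and 3. For the upper bounds, we check that the regret in Theorem 1 is $T^{1-\Omega(1)}$.

Choose an integer $q>(p+1)/2$ smaller than every Matérn smoothness parameter. The feature map of $k$ is then $C^q$ on $[0,1]^{p+1}$. Taylor expansion on cubes of side $h$ places it within $O(h^q)$ of a subspace of dimension $O(h^{-p-1})$. Splitting the kernel matrix into its projection on this subspace and the remainder gives
$$\log\det(I+K_T)=O\big(h^{-p-1}\log T+Th^{2q}\big).$$
Optimizing $h$, we may take $\gamma_T=\tilde O(T^{(p+1)/(2q+p+1)})$. This exponent is below $1/2$. The regret in Theorem 1 is therefore $\tilde O(\gamma_T\sqrt T)\le T^{1-\delta}$ for sufficiently small $\delta$. ∎
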